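\documentclass[runningheads,a4paper]{llncs}
\usepackage{amssymb}
\usepackage{amsmath}
\begin{document}
\mainmatter
\title{Total Completion Time of Multiprocessor Jobs under an Energy Budget: Short Proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Multiprocessor Jobs under an Energy Budget: Short Proofs}
\institute{}
\maketitle

\begin{abstract}
We study multiprocessor jobs on processors of variable speed, where the sum of completion times is minimized and the energy is limited.
Kononov and Kovalenko obtained a $2^{(2\alpha-1)/(\alpha-1)}$-approximation for two dedicated processors by merging two schedules and then removing preemptions.
We show in a few lines that executing the jobs one at a time gives ratio~$2$.
We also give short proofs of their other four theorems.
The algorithms for rigid and moldable jobs now allow arbitrary works, and both NP-hardness results follow from one lemma, which also repairs the original reduction for rigid jobs.
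\end{abstract}

\section{Introduction}

Jobs $1,\dots,n$ are to be executed on $m$ speed scalable processors, without preemption unless stated otherwise.
Job $j$ has work $V_j>0$. It occupies $m_j$ processors simultaneously, and each of them performs $W_j=V_j/m_j$ units of this work at a common speed.
There are three kinds of jobs~\cite{Droz}.
A \emph{rigid} job takes any $m_j=size_j$ processors.
For a \emph{moldable} job the scheduler chooses $m_j\le\delta_j$, where $\delta_j\le m$ is given.
A \emph{single mode} job takes a prescribed set $fix_j$ of processors, so $m_j=|fix_j|$.

A processor may run at any speed $s$ and then draws power $s^\alpha$, for a constant $\alpha>1$. We write $\beta=1-1/\alpha$.
By convexity, a job with total running time $p_j$ is cheapest at constant speed, so we may take its energy to be
\begin{equation}\label{energy}
m_jW_j^{\alpha}p_j^{1-\alpha}=V_j^\alpha(m_jp_j)^{1-\alpha}.
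\end{equation}
A feasible schedule uses at most $E$ units of energy, and $OPT$ is the least sum of completion times $\sum C_j$ of such a schedule.
The three problems are written $P|size_j,energy|\sum C_j$, $P|any,\delta_j,energy|\sum C_j$ and $P|fix_j,energy|\sum C_j$.

As in~\cite{KK}, the algorithms operate with real numbers and their powers.
The reductions output rational numbers. They only require that $\alpha$ can be approximated in polynomial time (for instance, that it is rational).

\section{Previous Research}

Kononov and Kovalenko~\cite{KK} gave five theorems on these problems.
Theorems 1 and 4 of their paper state strong NP-hardness for rigid and single mode jobs.
Theorems 2 and 3 give $2$-approximations for rigid jobs with $size_j\le m/2$ and equal $W_j$, and for moldable jobs with equal $V_j$.
Theorem 5 has the most involved proof, and we regard it as the main one.
It gives ratio $2^{(2\alpha-1)/(\alpha-1)}$ for two dedicated processors, and its corollary gives $2^{\alpha/(\alpha-1)}$ with preemption.
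The proof solves a subproblem for each processor with half of the budget, merges the solutions into a preemptive schedule, and removes the preemptions following Cai et al.~\cite{Cai}.

The subject was continued in the journal paper~\cite{KZ} and by Zakharova and Sakhno~\cite{ZS1,ZS2}.
We had access only to the abstracts of these three papers, so our comparisons refer to~\cite{KK}.
As far as we recall, this later work gets ratio $2$ for rigid jobs on two processors from a one-processor relaxation, which is close in spirit to Subsection~\ref{sec:two}.

Our tools are classical.
Comparing parallel processors with a single one goes back to Eastman et al.~\cite{EEI}.
The area bound and its use with list scheduling are due to Turek et al.~\cite{Turek}; we derive the bound through mean busy times (see Goemans~\cite{Goe}).
Optimal durations for a fixed order are known in closed form~\cite{SK,MV,KK}.
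Matching jobs to positions is the method of Horn~\cite{Horn} and Bruno et al.~\cite{BCS}, and it was applied to speed scaling by Bampis et al.~\cite{BLL}.

\subsubsection*{Our results.}
We prove all five theorems of~\cite{KK}, keeping their numbers.
\begin{itemize}
\item Theorem~\ref{th:two} and its corollary hold with ratio $2$. The whole proof consists of Lemma~\ref{lem:holder} (H\"older's inequality) and Subsection~\ref{sec:two}, and these can be read on their own.
\item Theorems~\ref{th:rigid} and~\ref{th:mold} hold for arbitrary works. We keep the two-stage scheme of~\cite{KK}. H\"older's inequality replaces the Lagrangian calculations, and an assignment problem replaces the analysis of the best order.
\item Theorems~\ref{th:rigidNP} and~\ref{th:fixNP} follow from one lemma. We reduce from the same problems as~\cite{KK}, but the reduction for rigid jobs has to be changed (Remark~\ref{rem}).
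\end{itemize}
Apart from textbook facts, we rely only on the strong NP-completeness of 3-Partition~\cite{GJ} and the NP-completeness of 3-edge-coloring cubic graphs~\cite{Hol}.

\section{Rigid Jobs}

We begin with hardness and then approximate the case $size_j\le m/2$.

\subsection{NP-hardness}

\begin{theorem}\label{th:rigidNP}
Even if $size_j\le m/2$ and $W_j=1$ for all jobs, it is strongly NP-hard to solve $P|size_j,energy|\sum C_j$.
\end{theorem}

For positive integers $r$ and $q$, put $\tau_k=k^{-1/\alpha}$ and $H=r\sum_{k=1}^qk^\beta$.
A \emph{round schedule} executes rounds $q,q-1,\dots,1$ back to back from time $0$, where round $k$ consists of $r$ simultaneous jobs of duration $\tau_k$.
Since $k\tau_k=\tau_k^{1-\alpha}=k^\beta$, it has $\sum C_j=\sum p_j^{1-\alpha}=H$.
Any schedule that is almost as good also splits into rounds.

\begin{lemma}\label{lem:rounds}
Let $\varepsilon=c/q^4$, where $c>0$ is a sufficiently small rational constant depending only on $\alpha$.
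Suppose that $rq$ jobs are executed, at most $r$ at a time, and that $\sum C_j\le H+\varepsilon$ and $\sum p_j^{1-\alpha}\le H+\varepsilon$.
Then the jobs can be partitioned into $q$ groups of size $r$ so that the jobs of each group are running at a common moment.
\end{lemma}

\textbf{Proof.}
Distribute the jobs among $r$ chains of non-overlapping jobs: in order of starting times, append each job to a chain that is free.
Let $k_j$ be the position of $j$ in its chain, counted from the end, and let $g_j\ge0$ be the idle time of the chain immediately before $j$.
Then $\sum C_j=\sum k_j(g_j+p_j)$.
Write $p_j=z_j\tau_{k_j}$ and $f(z)=z+\frac{z^{1-\alpha}}{\alpha-1}-\frac1\beta$.
The function $f$ is convex, with $f(1)=f'(1)=0$ and $f''(1)>0$.
Since $1+\frac1{\alpha-1}=\frac1\beta$, the assumptions give
\begin{align*}
\frac{\varepsilon}{\beta}&\ge\sum C_j+\frac{1}{\alpha-1}\sum p_j^{1-\alpha}-\frac H\beta\\
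&=\sum k_jg_j+\sum k_j^\beta f(z_j)+\frac1\beta\Bigl(\sum k_j^\beta-H\Bigr).
\end{align*}
No value occurs more than $r$ times among the $k_j$. So their list arises from $r$ copies of $1,\dots,q$ by replacing some entries with integers above $q$.
Each replacement adds at least $((q+1)^\beta-q^\beta)/\beta\ge1/(q+1)$ to the last term.
Thus all three terms are nonnegative, and each is at most $\varepsilon/\beta$.

For small $c$ it follows that there is no replacement, so every chain has $q$ jobs.
It also follows that $g_j=O(\varepsilon)$ and $z_j=1+O(\sqrt\varepsilon)$, with constants depending only on $\alpha$.
Summing along a chain and using $\tau_k\le1$, we see that job $j$ starts and ends within $O(q\sqrt\varepsilon)=O(\sqrt c/q)$ of the start and end of round $k_j$ in a round schedule.
That round has length at least $1/q$, so for small $c$ job $j$ is running at its midpoint.
Group the jobs by $k_j$. \qed

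\medskip
\textbf{Proof of Theorem~\ref{th:rigidNP}.}
In 3-Partition we are given integers $b_1,\dots,b_{3q}$ with $B/4<b_j<B/2$ and sum $qB$, and we must split them into triples of sum $B$.
Let $r=3$. Compute a rational $T\in[H,H+\varepsilon/2]$ with numerator and denominator polynomial in $q$, and put
$$K=\lceil 2BT/\varepsilon\rceil,\quad m=3K+B,\quad size_j=K+b_j,\quad W_j=1,\quad E=(K+B)T.$$
All numbers are polynomial in $q$ and $B$, and $m/4<size_j<m/2$.
Job $j$ uses energy $(K+b_j)p_j^{1-\alpha}$. We ask whether $OPT\le T$.

If the triples exist, use them as the rounds of a round schedule. Its cost is $H\le T$ and its energy is at most $(K+B)H\le E$.
Conversely, a feasible schedule runs at most three jobs at a time and satisfies $\sum p_j^{1-\alpha}\le E/K\le H+\varepsilon$.
If its cost is at most $T$, Lemma~\ref{lem:rounds} gives $q$ triples, each of which fits on $m$ processors.
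So each triple has $\sum b_j\le B$, and equality holds because the total is $qB$. \qed

\begin{remark}\label{rem}
The reduction in~\cite{KK} has $K=0$, $E=qB$ and threshold $3F$, where $F$ is the optimum for $q$ unit works on one processor with energy $q$.
It can accept a negative instance.
Take $B=100$, with $2q$ weights $30$, $q-2$ weights $40$, and one weight each of $39$ and $41$. No triple containing $41$ has sum $100$.

Put all jobs except that of size $41$ into three lanes of widths $30,30,40$.
In each lane use the optimal one-processor durations, multiplied by $x=1-3\eta$ in the narrow lanes and by $y=1+5\eta$ in the wide one.
The cost is at most $(3-\eta)F$. The energy is at most $(60x^{1-\alpha}+40y^{1-\alpha})q$, and the factor of $q$ is below $100$ for a small fixed $\eta>0$.
By Lemma~\ref{lem:holder} below the durations are $\Theta((q/k)^{1/\alpha})$, $k=1,\dots,q$, so the lanes have length $O(q)$ and $F=\Theta(q^2)$.
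Running the remaining job last at unit speed adds $O(q)$ to the cost and $41$ to the energy. For large $q$ both limits are met.
\end{remark}

\subsection{Approximation Algorithm}\label{sec:approx}

All our algorithms choose durations by the following rule.

\begin{lemma}\label{lem:holder}
Let $c_j,U_j>0$ and $G=\sum U_jc_j^\beta$. The minimum of $\sum c_jx_j$ over positive $x_j$ with $\sum U_j^\alpha x_j^{1-\alpha}\le E$ equals $(G^\alpha/E)^{1/(\alpha-1)}$. It is attained at $x_j=(G/E)^{1/(\alpha-1)}U_jc_j^{-1/\alpha}$.
\end{lemma}

\textbf{Proof.} By H\"older's inequality,
$$G=\sum(c_jx_j)^\beta\bigl(U_j^\alpha x_j^{1-\alpha}\bigr)^{1/\alpha}\le\Bigl(\sum c_jx_j\Bigr)^\beta E^{1/\alpha}.$$
The stated $x_j$ make the constraint tight and give the stated value. \qed

\medskip
Call $a_j=m_jp_j$ the \emph{area} of job $j$. By (\ref{energy}) the budget constraint is $\sum V_j^\alpha a_j^{1-\alpha}\le E$.
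From now on, an order of all jobs is described by their positions $k_j\in\{1,\dots,n\}$ counted from the end.

\emph{Lower bound.}
In any schedule, let $y_j(t)\in[0,1]$ be the fraction of job $j$ done by time $t$.
Then $\int_0^\infty(1-y_j(t))\,dt=C_j-p_j/2$ is the midpoint of the job, and $\sum a_jy_j(t)\le mt$.
Under this constraint, $\sum y_j(t)$ is largest when the smallest areas are filled first.
This is achieved for all $t$ at once by processing the areas one by one at rate $m$, in non-decreasing order.
The midpoints then sum to $\sum(k_j-\frac12)a_j/m$. Hence, with $k_j$ taken from this order, the original schedule satisfies
\begin{equation}\label{lower}
\sum C_j\ge\sum\Bigl(\frac{k_j-1/2}{m}+\frac1{2m_j}\Bigr)a_j.
\end{equation}

\emph{List scheduling.}
Take any order, any areas and any $m_j\le\lceil m/2\rceil$.
Start each job $j$ as soon as all its predecessors in the order have started and $m_j$ processors are idle.
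Until $j$ starts, its predecessors keep at least $m-\lceil m/2\rceil+1>m/2$ processors busy.
So its starting time is at most $2/m$ times their total area, and summation gives
\begin{equation}\label{upper}
\sum C_j\le\sum\Bigl(\frac{2(k_j-1)}{m}+\frac1{m_j}\Bigr)a_j.
\end{equation}

\emph{The algorithm.}
For rigid jobs put $\delta_j=size_j$, and define
$$c_{j,k}=\frac{k-1/2}{m}+\frac1{2\delta_j}.$$
Let $LB$ be the minimum of $\sum c_{j,k_j}a_j$ over all orders and all areas within the budget. By (\ref{lower}), $LB\le OPT$.
By Lemma~\ref{lem:holder}, an order attains $LB$ if it minimizes $\sum V_jc_{j,k_j}^{\,\beta}$.
This is an $n\times n$ assignment problem, solvable in time $O(n^3)$, and the lemma then supplies the areas.
Apply list scheduling to this order and these areas.
If $size_j\le m/2$, then (\ref{upper}) applies, and its coefficient of $a_j$ is at most $2c_{j,k_j}$. Hence $\sum C_j\le2LB$, and we have proved the following.

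\begin{theorem}\label{th:rigid}
For arbitrary works, $P|size_j\le\frac m2,energy|\sum C_j$ has a polynomial time $2$-approximation algorithm.
\end{theorem}

\section{Moldable Jobs}

Run the algorithm of Subsection~\ref{sec:approx} with the given bounds $\delta_j$ and, as in~\cite{KK}, with $m_j=\min\{\delta_j,\lceil m/2\rceil\}$.
No schedule gives job $j$ more than $\delta_j$ processors, so (\ref{lower}) again yields $LB\le OPT$.
Our choice satisfies $\frac1{m_j}\le\max\{\frac1{\delta_j},\frac2m\}\le\frac1{\delta_j}+\frac1m$.
So the coefficient of $a_j$ in (\ref{upper}) is again at most $2c_{j,k_j}$, and $\sum C_j\le 2LB$.

\begin{theorem}\label{th:mold}
For arbitrary works, $P|any,\delta_j,energy|\sum C_j$ has a polynomial time $2$-approximation algorithm.
\end{theorem}

\section{Single Mode Multiprocessor Jobs}

We now turn to dedicated processors, first in arbitrary number and then two.

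\subsection{NP-hardness}

\begin{theorem}\label{th:fixNP}
Even if $|fix_j|=2$ and $V_j=2$ for all jobs, it is strongly NP-hard to solve $P|fix_j,energy|\sum C_j$.
\end{theorem}

\textbf{Proof.}
It is NP-complete to decide whether the edges of a cubic graph can be split into three matchings~\cite{Hol}.
Let the graph have $2r$ vertices and $3r$ edges.
Create a processor for each vertex, and for each edge a job of work $2$ that requires its two ends. This job uses energy $2p_j^{1-\alpha}$.
With $q=3$, compute a rational $T\in[H,H+\varepsilon]$ with numerator and denominator polynomial in $r$, and put $E=2T$.

If the three matchings exist, each has $r$ edges. They form a round schedule of cost $H\le T$ and energy $2H\le E$.
Conversely, a feasible schedule runs at most $r$ jobs at a time and has $\sum p_j^{1-\alpha}\le T$.
If its cost is at most $T$, Lemma~\ref{lem:rounds} splits the jobs into three groups of simultaneously running jobs, and these are matchings. \qed

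\subsection{Two-processor Instances}\label{sec:two}

Let $m=2$. Call a schedule \emph{serial} if it executes the jobs one at a time, without preemption or waiting.
Such a schedule has no conflicts on the processors, whatever the sets $fix_j$ are.
The algorithm returns the best serial schedule within the budget.

\emph{Some serial schedule is within a factor $2$ of the optimum.}
Take any feasible schedule, possibly preemptive, and number the jobs so that $C_1\le\dots\le C_n$.
Jobs $1,\dots,j$ are finished by time $C_j$, and at most two jobs run at once. Therefore
$$p_1+\dots+p_j\le2C_j.$$
The left side is the completion time of job $j$ in the serial schedule with order $1,\dots,n$ and the same durations. That schedule uses the same energy.

\emph{The best serial schedule is found by sorting.}
Put $U_j=|fix_j|^{1/\alpha}W_j$.
A serial schedule in which job $j$ is $k_j$-th from the end has cost $\sum k_jp_j$ and, by (\ref{energy}), energy $\sum U_j^\alpha p_j^{1-\alpha}$.
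By Lemma~\ref{lem:holder}, the least cost for this order is an increasing function of $G=\sum U_jk_j^\beta$.
By the rearrangement inequality, $G$ is least when the jobs run in non-decreasing order of $U_j$.
The durations are then $p_j=(G/E)^{1/(\alpha-1)}U_jk_j^{-1/\alpha}$.

This proves the main theorem and its preemptive version.

\begin{theorem}\label{th:two}
$P2|fix_j,energy|\sum C_j$ has a $2$-approximation algorithm with running time $O(n\log n)$.
\end{theorem}

\begin{corollary}
The same algorithm has ratio $2$ for $P2|fix_j,pmtn,energy|\sum C_j$.
\end{corollary}

Since $2<2^{\alpha/(\alpha-1)}<2^{(2\alpha-1)/(\alpha-1)}$ for every $\alpha>1$, these statements imply Theorem~5 and Corollary~1 of~\cite{KK}.

\section*{Conclusion}

Once the number of processors of a job is fixed, its energy depends only on its duration, so jobs can be moved in time at no cost in energy.
On two dedicated processors this reduces the approximation problem to sorting and lowers the ratio of~\cite{KK} from more than $4$ to $2$.
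For rigid and moldable jobs it reduces the choice of order to an assignment problem.

Our arguments do not determine the complexity of the two-processor problem or of the problem with moldable jobs, both raised in~\cite{KK}.

\end{document}
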